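# Sharp Boundary Sample Sizes for Truncated Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated density can be fitted without its normalising constant, and without a formula for the boundary, by minimising the truncated kernelised Stein discrepancy (TKSD) of Williams and Liu (2023). The estimator uses $n$ observations and $m$ boundary points, but its root-$n$ consistency is known only after $m$ has been sent to infinity. In this paper we expand its error when $n$ and $m$ grow at arbitrary rates. For a Matérn kernel of Sobolev order $s$ and a smooth boundary in $\mathbb R^d$, the bias has leading term $\beta m^{-(2s-1)/(d-1)}$, and we identify $\beta$. For the Gaussian kernel on an ellipsoid or a polytope, order $(\log n/\log\log n)^{d-1}$ boundary points give the root-$n$ rate. On the ball, no placement of the points improves either order. Finally, we show that a tapered TKSD attains the limit law of the known-boundary estimator however slowly $m$ grows.

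## 1 Introduction

Truncated data are observed only inside a region $V$. The model density is then

$$p_\theta(x)=\bar p_\theta(x)/Z(\theta),\qquad Z(\theta)=\int_V\bar p_\theta(x)\,dx,$$

and $Z(\theta)$ is rarely computable. Score matching (Hyvärinen, 2005) and minimum Stein discrepancy estimators (Barp et al., 2019) avoid it by using only the score $\psi_\theta=\nabla_x\log\bar p_\theta$. Both rest on an integration by parts, which leaves a boundary term under truncation.

When $\partial V$ is known, this term can be removed by weights or test functions that vanish there (Liu et al., 2022; Xu, 2022; Fischer et al., 2025; Shetty et al., 2026). Another line of work uses no boundary information and studies complexity in high dimension, for Gaussians and exponential families (Kontonis et al., 2019; Lee et al., 2024). Most recently, Vári-Kakas and Wiedmer (2026) learned a Gaussian to accuracy $\varepsilon$ in time $d^{O(k)}/\varepsilon^2$ when $V$ has constant mass and $\partial V$ lies in an algebraic hypersurface of degree $k$.

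Williams and Liu (2023) treat general unnormalised models when $\partial V$ is seen through $m$ random points. Their main theorem gives an $O_P(n^{-1/2})$ error for the minimiser of the $m\to\infty$ limit of their objective. It assumes that a kernel regression on the boundary is asymptotically accurate, and that the limiting Hessian is bounded below. The estimator that is actually computed has finite $m$, and we know of no rate or limit law for it.

This paper makes the following contributions.

- We expand the error of the TKSD estimator jointly in $n$ and $m$ (Theorem 5.3). The regression assumption is removed. The Hessian assumption is weakened to a condition that we verify for the standard kernels.
- We find how many boundary points TKSD needs for the root-$n$ rate. The order is $n^{(d-1)/(4s-2)}$ for Matérn kernels on smooth boundaries, and $(\log n/\log\log n)^{d-1}$ for the Gaussian kernel on piecewise rational boundaries. Both have matching lower bounds (Theorem 5.5).
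- We remove these thresholds by tapering the test functions (Theorem 5.6). The new estimator has a sub-Gaussian root-$n$ error bound in which $m$ depends only on the confidence level. Its asymptotic covariance is that of TKSD with a known boundary.

## 2 Problem Setup

**The Setting.** We observe independent samples $x_1,\dots,x_n$ from a density $q$ on $V$. Independently of them, we observe boundary points $X_m=\{x'_1,\dots,x'_m\}$. We write $\oint$ for the surface integral over $\partial V$ and $\nu$ for the outward unit normal. The following regularity conditions are in force throughout.

**Assumption 2.1.**

1. $V\subset\mathbb R^d$, $d\ge2$, is a bounded open set with Lipschitz boundary.
2. The parameter set $\Theta$ is compact, convex and finite-dimensional, and $q=p_{\theta^\star}$ for an interior point $\theta^\star$. The density $q$ is positive and $C^1$ on $\bar V$. The score and its first two $\theta$-derivatives are continuous on $\Theta\times\bar V$.
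3. $\psi_\theta\not\equiv\psi_{\theta^\star}$ for $\theta\ne\theta^\star$, and the vector fields $\partial_{\theta_j}\psi_{\theta^\star}$ are linearly independent.
4. The kernel $k\in C^2(\mathbb R^d\times\mathbb R^d)$ is positive definite, with reproducing kernel Hilbert space $\mathcal G$.
5. The $x_i'$ are i.i.d. with a surface density $\rho$ that is bounded away from zero.

Constants $c,C>0$ may change from line to line. They never depend on $n$ or $m$.

**The Two Main Cases.** Our sharp results concern the following settings.

**(M)** The boundary is $C^\infty$, $\rho$ is continuous, and $k$ is the Matérn kernel

$$k(x,y)=(2\pi)^{-d}\int e^{i(x-y)\cdot\omega}(\alpha^2+|\omega|^2)^{-s}\,d\omega,\qquad \alpha>0,\quad s>d/2+1 .$$

Here $\mathcal G=H^s(\mathbb R^d)$, and we put

$$\gamma=\frac{2s-1}{d-1}.$$

**(G)** The kernel is Gaussian, $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$, and $\partial V$ is *piecewise rational*. This means that $\partial V$ is a finite union of sets $\Phi(E)$, where $E\subset\mathbb R^{d-1}$ is a convex body and $\Phi$ is a rational map that has no pole on $E$ and is an injective immersion there. Polytopes qualify, and so do ellipsoids, by stereographic projection.

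## 3 Background

We recall TKSD and put it in the form used in our proofs.

### 3.1 Truncated Kernelised Stein Discrepancy (TKSD)

The Langevin Stein operator is $\mathcal T_\theta g=\psi_\theta\cdot g+\nabla\cdot g$. We abbreviate $\mathcal T=\mathcal T_{\theta^\star}$. Williams and Liu (2023) define

$$\mathcal D_{\rm TKSD}(p_\theta|q)=\sup_{g\in\mathcal G^d_{0,m}}\mathbb E_q[\mathcal T_\theta g],\qquad \mathcal G^d_{0,m}=\{g\in\mathcal G^d:\ g|_{X_m}=0,\ \|g\|\le1\}.$$

Their estimator $\hat\theta_{n,m}$ minimises a $V$-statistic for $\mathcal D_{\rm TKSD}^2$ over $\Theta$. We allow any measurable choice of minimiser.

### 3.2 TKSD as a Projection

Let $R_m$ and $R_\infty$ be the orthogonal projections of $\mathcal G$ onto the functions that vanish on $X_m$ and on $\partial V$ respectively. They act coordinatewise on $\mathcal G^d$. Put

$$\zeta_\theta(x)=\psi_\theta(x)k(x,\cdot)+\nabla_xk(x,\cdot),\qquad \xi_\theta=\mathbb E_q\zeta_\theta,\qquad \hat\xi_\theta=\frac1n\sum_{i=1}^n\zeta_\theta(x_i).$$

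Since $\langle g,\zeta_\theta(x)\rangle=\mathcal T_\theta g(x)$, the discrepancy equals $\|R_m\xi_\theta\|$, and the $V$-statistic is

$$\hat{\mathcal L}_m(\theta)=\|R_m\hat\xi_\theta\|^2 .$$

Expanding $R_m$ with the Gram matrix of $X_m$ gives the closed form of Williams and Liu.

For $u\in L^2(\partial V)$, define $Su=\oint u(x)k(x,\cdot)\in\mathcal G$. The divergence theorem gives

$$\xi_\theta=S(q\nu)+\int_V(\psi_\theta-\psi_{\theta^\star})(x)\,k(x,\cdot)\,q(x)\,dx. \tag{1}$$

Almost surely the boundary points are dense in $\partial V$, so the ranges of $R_m$ decrease to the range of $R_\infty$. Hence

$$R_\infty S=0,\qquad R_\infty R_m=R_mR_\infty=R_\infty,\qquad R_m\to R_\infty\ \text{ strongly, almost surely.} \tag{2}$$

In particular, the estimator in Theorem 5.10 of Williams and Liu is $\hat\theta_{n,\infty}$, the minimiser of $\|R_\infty\hat\xi_\theta\|^2$.

## 4 Sharp Approximate Stein Identities

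By (1), the largest violation of Stein's identity over $\mathcal G^d_{0,m}$ is

$$\Delta_m:=\sup_{g\in\mathcal G^d_{0,m}}\mathbb E_q[\mathcal Tg]=\|R_mS(q\nu)\|.$$

This is the worst-case error of optimally weighted quadrature with nodes $X_m$. For uniform random nodes on a manifold, the order of such errors in Sobolev spaces is due to Krieg and Sonnleitner (2021). The bias of TKSD turns out to be a signed cross term between two quadrature problems, so we need a limit and not only an order.

**Proposition 4.1.** *There is $\kappa\in(0,\infty)$, depending only on $d$ and $s$, such that in case (M), for all $u,v\in L^2(\partial V)$,*

$$m^\gamma\langle R_mSu,R_mSv\rangle\ \xrightarrow{P}\ \kappa\oint uv\,\rho^{-\gamma}.$$

The proof localises to a variational problem for a Poisson process in $\mathbb R^{d-1}$, which defines $\kappa$; see Appendix A.1.

**Theorem 4.2.**

*(a) In general, $\mathbb E\Delta_m^2\le C/m$.*

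*(b) In case (M), $m^\gamma\Delta_m^2\to\kappa\oint q^2\rho^{-\gamma}$ in probability.*

*(c) In case (G), $\Delta_m\le\exp(-c\,m^{1/(d-1)}\log m)$ with probability at least $1-Ce^{-cm}$.*

Appendix A.2 has the proof. For comparison, Proposition 5.3 and Theorem 5.5 of Williams and Liu give order $m^{-1/d}$. Part (c) is related to the Gaussian quadrature bounds of Karvonen et al. (2021), and to the observation of Altschuler and Parrilo (2021) that kernel approximation on a variety is governed by its intrinsic dimension.

## 5 Truncated Density Estimation with Finitely Many Boundary Points

### 5.1 Consistency Analysis

Define

$$t_j=\partial_{\theta_j}\xi_{\theta}\big|_{\theta^\star}=\int_V\partial_{\theta_j}\psi_{\theta^\star}(x)\,k(x,\cdot)\,q(x)\,dx,\qquad g_j=R_\infty t_j,\qquad \Gamma_{jj'}=\langle g_j,g_{j'}\rangle .$$

**Assumption 5.1 (Separation).** $R_\infty\xi_\theta\ne0$ for $\theta\neq\theta^\star$, and $\Gamma$ is nonsingular.

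This follows from the Hessian assumption of Williams and Liu. By the law of large numbers, their assumption makes $\|R_\infty\xi_\theta\|^2$ strongly convex, and this function vanishes at $\theta^\star$ with Hessian $2\Gamma$. Separation can also be checked directly.

**Lemma 5.2.** *Assumption 5.1 holds for the Matérn kernel on every Lipschitz domain. It holds for the Gaussian kernel if a nonzero polynomial vanishes on $\partial V$, and in particular in case (G). If the kernel is Gaussian and a nonempty open part of $\partial V$ is nowhere real-analytic, then $R_\infty=0$ and the assumption fails.*

See Appendix A.3. In the last situation the $m\to\infty$ objective is identically zero, so some condition linking the kernel to the boundary is unavoidable.

The sampling error and the bias will be described by

$$Z_n=-\Gamma^{-1}\frac1{\sqrt n}\sum_{i=1}^n\big(\mathcal Tg_j(x_i)\big)_j,\qquad B_m=-\Gamma^{-1}\big(\langle R_mS(q\nu),t_j\rangle\big)_j .$$

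The functions $\mathcal Tg_j$ are bounded and centred. Hence $Z_n\Rightarrow\mathcal N(0,\Sigma)$, where

$$\Sigma=\Gamma^{-1}\,\mathrm{Cov}_q\big[(\mathcal Tg_j)_j\big]\,\Gamma^{-1}.$$

**Theorem 5.3.** *Let Assumption 5.1 hold, and let $n,m\to\infty$ at arbitrary rates. Then*

$$\hat\theta_{n,m}-\theta^\star=n^{-1/2}Z_n+B_m+o_P\big(n^{-1/2}+|B_m|\big). \tag{3}$$

*This also holds for $m=\infty$, with $B_\infty=0$. The bias satisfies the following.*

*(a) In general, $B_m=o_P(m^{-1/2})$.*

*(b) In case (M), there is a unique $w_j\in L^2(\partial V)^d$ with $Sw_j=t_j$ on $\partial V$, and*

$$m^\gamma B_m\ \xrightarrow{P}\ \beta:=-\kappa\,\Gamma^{-1}\Big(\oint q\,(\nu\cdot w_j)\,\rho^{-\gamma}\Big)_j .$$

*(c) In case (G), $|B_m|\le\exp(-c\,m^{1/(d-1)}\log m)$ with probability tending to one.*

The proof is in Appendix A.4. In case (M) the bias has the order of $\Delta_m^2$, not of $\Delta_m$, because it is an inner product of two quadrature errors. This is the doubling mechanism of Schaback (1999). Fuselier and Wright (2012) and Hangelbroek et al. (2026) develop that mechanism for kernels restricted to manifolds.

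The next statement is immediate from Lemma 5.2 and Theorem 5.3.

**Corollary 5.4.** *Let $n,m\to\infty$.*

*(a) Under Assumption 5.1, $\sqrt n(\hat\theta_{n,m}-\theta^\star)\Rightarrow\mathcal N(0,\Sigma)$ whenever $\liminf m/n>0$.*

*(b) In case (M), suppose that $\sqrt n\,m^{-\gamma}\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then $\sqrt n(\hat\theta_{n,m}-\theta^\star)\Rightarrow\mathcal N(\lambda\beta,\Sigma)$. If $\lambda=\infty$, then $m^\gamma(\hat\theta_{n,m}-\theta^\star)\to\beta$ in probability.*

*(c) In case (G), $\sqrt n(\hat\theta_{n,m}-\theta^\star)\Rightarrow\mathcal N(0,\Sigma)$ whenever $m\ge C(\log n/\log\log n)^{d-1}$, for a sufficiently large constant $C$.*

Thus, in case (M) with $\beta\ne0$, the estimator is root-$n$ consistent exactly when $m\gtrsim n^{(d-1)/(4s-2)}$. For the Matérn-$3/2$ kernel in the plane ($s=5/2$), the threshold is $n^{1/8}$.

### 5.2 Lower Bounds

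Choosing the boundary points more carefully does not change these orders.

**Theorem 5.5.** *Let $V$ be the unit ball and $\bar p_\theta(x)=\exp(-\theta|x|^2/2)$. Let $X_m$ be any set of $m\ge2$ boundary points chosen independently of the data. Then, uniformly in $m$ and $X_m$,*

$$\hat\theta_{n,m}-\theta^\star\ \ge\ \begin{cases}c\,m^{-\gamma}-O_P(n^{-1/2})&\text{for the Matérn kernel,}\\ c\exp(-Cm^{1/(d-1)}\log m)-O_P(n^{-1/2})&\text{for the Gaussian kernel.}\end{cases}$$

*In the Matérn case, $\beta>0$ for every continuous positive $\rho$.*

Symmetry gives the bias in closed form; see Appendix A.5. Root-$n$ consistency in this model therefore requires $m\gtrsim n^{(d-1)/(4s-2)}$ and $m\gtrsim(\log n/\log\log n)^{d-1}$ respectively. Both orders in Corollary 5.4(b, c) are sharp.

### 5.3 Tapered TKSD

The bias arises because test functions do not vanish between the boundary points. We force them to do so with the taper

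$$\chi_m(x)=\min\Big\{1,\ \big(m^{1/d}\operatorname{dist}(x,X_m)-1\big)_+\Big\}.$$

Let $\tilde\theta_{n,m}$ minimise, over $\Theta$,

$$\tilde{\mathcal L}_m(\theta)=\Big(\sup_{g\in\mathcal G^d_{0,m}}\frac1n\sum_{i=1}^n\mathcal T_\theta(\chi_mg)(x_i)\Big)^2 .$$

This is the ordinary kernel Stein $V$-statistic for the kernel

$$\chi_m(x)\chi_m(y)\big[k(x,y)-k(x,X_m)\,k(X_m,X_m)^{+}\,k(X_m,y)\big],$$

where $+$ denotes the pseudo-inverse. Beyond TKSD, it needs only the nearest boundary point to each observation.

Weighting by a function of the distance to the boundary is the idea of Liu et al. (2022) and Xu (2022). What matters here is its combination with the constraint $g|_{X_m}=0$. The gradient of $\chi_m$ is of order $m^{1/d}$, but wherever it is nonzero, $g$ is of order $m^{-1/d}$. The taper therefore adds no variance in the limit.

**Theorem 5.6.** *Let Assumption 5.1 hold.*

*(a) For all $n,m\ge1$ and $z>0$,*

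$$\mathbb P\big(\sqrt n\,|\tilde\theta_{n,m}-\theta^\star|>z\big)\le Ce^{-cz^2}+Ce^{-cm^{1/d}}.$$

*(b) If $n,m\to\infty$ at arbitrary rates, then*

$$\sqrt n(\tilde\theta_{n,m}-\theta^\star)=Z_n+o_P(1)\Rightarrow\mathcal N(0,\Sigma).$$

*In particular, $\tilde\theta_{n,m}-\hat\theta_{n,\infty}=o_P(n^{-1/2})$.*

The proof is in Appendix A.6. By Lemma 5.2, with a Matérn kernel the theorem applies to every domain and model satisfying Assumption 2.1.

## 6 Discussion

We have replaced the iterated limit in the consistency theorem of Williams and Liu by a joint expansion in $n$ and $m$. It gives sharp boundary sample sizes for their estimator, and the exact leading bias for Matérn kernels. After tapering, any diverging number of boundary points is as good, to first order, as the whole boundary.

The analysis has limitations. The dimension is fixed and the constants depend on it, so our results do not imply the high-dimensional guarantees of Vári-Kakas and Wiedmer (2026). Theirs, in turn, concern Gaussian models and algebraic boundaries. Our lower bounds are for the TKSD estimator and are not minimax bounds, as Theorem 5.6 shows. We do not claim that $\Sigma$ is the Cramér–Rao bound, and we have no closed form for $\kappa$. Data-dependent bandwidths and a ridge in the Gram matrix are not covered, and we report no experiments.

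## A Proofs

Write $M=\partial V$ and $D=d-1$. For the Matérn kernel put $\tau=s-1/2$, so that $\tau>D/2$ and $\gamma=2\tau/D$.

### A.1 Proof of Proposition 4.1

**Step 1: the norm induced on the boundary.** Let $Ku=(Su)|_M$. Take a graph chart $y\mapsto(y,\phi(y))$ over a ball, with area element $J(y)\,dy$. Write $\phi(y)-\phi(z)=b\cdot(y-z)$, where $b=b(y,z)$ is smooth and $b(y,y)=\nabla\phi(y)$.

In the Fourier integral defining $k$, substitute $\omega=(\eta-tb,t)$ and integrate out $t$. For $u$ supported in the chart, this gives

$$Ku(y)=(2\pi)^{-D}\iint e^{i(y-z)\cdot\eta}\,\frac{c_sJ(z)}{\sqrt{1+|b|^2}}\Big(\alpha^2+|\eta|^2-\frac{(b\cdot\eta)^2}{1+|b|^2}\Big)^{-\tau}u(z)\,dz\,d\eta,$$

where $c_s=(2\pi)^{-1}\int_{\mathbb R}(1+t^2)^{-s}dt$. The kernel is smooth off the diagonal. So $K$ is a classical elliptic pseudodifferential operator with principal symbol $c_s|\eta|_M^{-2\tau}$, where $|\cdot|_M$ is the Riemannian length of a covector.

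The operator $K$ is self-adjoint, and $\oint uKu=\|Su\|^2>0$ for smooth $u\ne0$. By elliptic theory (Taylor, 1981),

$$K:H^a(M)\to H^{a+2\tau}(M)\ \text{ is an isomorphism for every real }a, \tag{4}$$

and $K^{-1}$ is pseudodifferential with principal symbol $c_s^{-1}|\eta|_M^{2\tau}$.

The trace map $\mathcal G\to H^\tau(M)$ is bounded, and its adjoint extends $S$ to $H^{-\tau}(M)$. For $f\in H^\tau(M)$, the function $SK^{-1}f$ equals $f$ on $M$ and is orthogonal to all functions vanishing on $M$. It is therefore the extension of $f$ of least norm. Its squared norm is $\|f\|_M^2:=\oint fK^{-1}f$, which defines an equivalent norm on $H^\tau(M)$. Consequently

$$e_m(u):=\|R_mSu\|^2=\sup\Big\{2\oint uf-\|f\|_M^2:\ f\in H^\tau(M),\ f|_{X_m}=0\Big\}. \tag{5}$$

**Step 2: functions with random zeros.** We use cubes adapted to the local spacing of the points, following Krieg and Sonnleitner (2020). Let $X\subset\mathbb R^D$ be locally finite. Call a cube *full* if each of its $N_0^D$ congruent subcubes meets $X$. Let $|f|_{H^\tau(Q)}$ be the top-order Sobolev–Slobodeckij seminorm.

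For a suitable $N_0=N_0(D,\tau)\ge3$, every full cube $Q$ of side $\ell$ satisfies

$$\|f\|_{L^2(Q)}\le C\ell^\tau|f|_{H^\tau(Q)}\qquad\text{whenever } f|_{X\cap Q}=0. \tag{6}$$

This is the zeros lemma of Narcowich et al. (2005), and we recall the argument. Scale to $\ell=1$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding give a polynomial $P$ of degree less than $\tau$ with $\|f-P\|_\infty\le C|f|_{H^\tau(Q)}$. For large $N_0$, Markov's inequality for polynomials gives $\|P\|_\infty\le2\max_{X\cap Q}|P|\le2\|f-P\|_\infty$. This proves (6).

Given a cube $Q_0$ of side $\ell_0$, define $r:Q_0\to(0,\ell_0]$ as follows. If $Q_0$ is not full, put $r\equiv\ell_0$. Otherwise subdivide dyadically, splitting a cube whenever all its children are full. The process terminates, and $r(y)$ is the side of the final cube containing $y$. Put $\bar r=\max r$.

The squared seminorm is superadditive over non-overlapping cubes. Summing (6) over the final cubes therefore gives, for $f$ vanishing on $X\cap Q_0$,

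$$\int_{Q_0}r^{-2\tau}f^2\le C\big(|f|^2_{H^\tau(Q_0)}+\ell_0^{-2\tau}\|f\|^2_{L^2(Q_0)}\big). \tag{7}$$

If $Q_0$ is not full, (7) is trivial.

Now suppose that $X$ is random and misses each subcube $B$ with probability at most $e^{-\lambda|B|}$. The event $r(y)=\ell$ forces one of $(2N_0)^D$ specified cubes of side $\ell/(2N_0)$ to be empty. It thus has probability at most $Ce^{-c\lambda\ell^D}$. Sum over dyadic $\ell$, and note that $\bar r^{\,a+D}\le\int_{Q_0}r^a$. For every $a>0$ we obtain

$$\mathbb E\,r(y)^a\le C_a\lambda^{-a/D},\qquad \mathbb E\,\bar r^{\,a+D}\le C_a\ell_0^D\lambda^{-a/D}. \tag{8}$$

Cover $M$ by finitely many fixed coordinate cubes, and apply this with $X=X_m$ and $\lambda=cm$. By (5), the Cauchy–Schwarz inequality, (7) and (8),

$$\mathbb E\,e_m(u)\le Cm^{-\gamma}\|u\|^2_{L^2(M)},\qquad \sup_{f|_{X_m}=0}\frac{\|f\|^2_{L^2(M)}}{\|f\|_M^2}\ \xrightarrow{P}\ 0. \tag{9}$$

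**Step 3: the flat problem.** Let $[f]^2=(2\pi)^{-D}\int|\eta|^{2\tau}|\hat f(\eta)|^2d\eta$. For a closed cube $Q$ put

$$F(Q,X)=\sup\Big\{2\int f-[f]^2:\ f\in H^\tau(\mathbb R^D),\ \operatorname{supp}f\subset Q,\ f|_X=0\Big\}.$$

For $f$ supported in $Q_0$, Poincaré's inequality bounds the right side of (7) by $C[f]^2$. Hence $F(Q,X)\le C\int_Qr^{2\tau}$.

Let $\Pi$ be a Poisson process of unit intensity, and let $F_L=F([0,L]^D,\Pi)$. Then $F_L\le CL^{D+2\tau}$, and $\mathbb EF_L\le CL^D$ by (8). Placing a fixed nonnegative bump in every unit cell missed by $\Pi$ shows that $\mathbb EF_L\ge cL^D$ for $L\ge1$. So

$$\kappa_0:=\limsup_{L\to\infty}L^{-D}\,\mathbb EF_L\in(0,\infty).$$

We claim that

$$L^{-D}F_L\to\kappa_0\quad\text{in probability.} \tag{10}$$

We glue local maximisers, as in subadditive homogenisation (Dal Maso and Modica, 1986). The energy is nonlocal, so we leave gaps between the blocks.

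Fix a large $\ell$. Place in $[0,L]^D$ a lattice of $\lfloor L/(\ell+\ell^{3/4})\rfloor^D$ cubes $Q_i$ of side $\ell$, at mutual distances at least $\ell^{3/4}$. If $\bar r\le\ell^{1/2}$ on $Q_i$, let $f_i$ be the maximiser for $F(Q_i,\Pi)$. Otherwise let $f_i=0$. The variables $Y_i=\int f_i=[f_i]^2$ are bounded and i.i.d.

By (8), $\mathbb P(\bar r>\ell^{1/2})$ decays faster than any power of $\ell$. Thus $\mathbb EY_i=\mathbb EF_\ell-o(1)$ as $\ell\to\infty$. By (7), $\|f_i\|_{L^2}^2\le C\ell^\tau Y_i$.

Away from the origin, the inverse Fourier transform of $|\eta|^{2\tau}$ is a constant multiple, possibly zero, of $|y|^{-D-2\tau}$. For $f=\sum_if_i$, Young's inequality then gives

$$\Big|[f]^2-\sum_i[f_i]^2\Big|\le C\|f\|_{L^2}^2\int_{|y|\ge\ell^{3/4}}|y|^{-D-2\tau}dy\le C\ell^{-\tau/2}\sum_iY_i .$$

Therefore $F_L\ge(1-C\ell^{-\tau/2})\sum_iY_i$. Apply the law of large numbers as $L\to\infty$, and then let $\ell\to\infty$ along a sequence attaining $\kappa_0$. This shows that $\mathbb P(L^{-D}F_L<\kappa_0-\epsilon)\to0$ for every $\epsilon>0$.

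Since $F_L\ge0$, it follows that $\mathbb E(\kappa_0-L^{-D}F_L)_+\to0$. Together with the definition of $\kappa_0$, this gives $\mathbb E|L^{-D}F_L-\kappa_0|\to0$, proving (10).

Finally, $F(hQ,hX)=h^{D+2\tau}F(Q,X)$ by scaling. For a Poisson process $\Pi_\lambda$ of intensity $\lambda\to\infty$, (10) becomes

$$\lambda^\gamma F(Q,\Pi_\lambda)\ \xrightarrow{P}\ \kappa_0|Q|. \tag{11}$$

**Step 4: localisation.** Put $\kappa=c_s\kappa_0$. By polarisation it suffices to treat $u=v$. Since $e_m^{1/2}$ is a seminorm, (9) allows us to assume that $u$ is continuous.

Fix a small $\epsilon>0$. By Vitali's covering theorem there are finitely many disjoint closed cubes $Q_i'\subset M$ that cover all but $\epsilon$ of the area, each lying in the graph chart over the tangent plane at its centre. Let $u_i$ and $\rho_i$ be the values of $u$ and $\rho$ at the centres. We take the cubes so small that, on $Q_i'$, we have $|u-u_i|<\epsilon$ and the three quantities

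$$J_i,\qquad \rho J_i/\rho_i,\qquad J_i^{-1}|\eta|^{2\tau}/|\eta|_M^{2\tau}$$

lie strictly between $(1+\epsilon)^{-1}$ and $1+\epsilon$.

Let $Q_i$ be the concentric cube with $|Q_i|=(1-\epsilon)|Q_i'|$. Choose smooth cutoffs $0\le\vartheta_i\le1$, supported in the interior of $Q_i'$ and equal to one near $Q_i$. Put $\tilde u=\sum_iu_i\vartheta_i/J_i$, so that

$$\oint\tilde uf=\sum_iu_i\int\vartheta_if\,dy .$$

Up to a term bounded by $C\|f\|_{L^2}^2$, the form $\sum_i[\vartheta_if]^2$ is that of a pseudodifferential operator with principal symbol $\sum_i\vartheta_i^2J_i^{-1}|\eta|^{2\tau}$. Gårding's inequality (Taylor, 1981) and Step 1 give

$$\sum_i[\vartheta_if]^2\le(1+\epsilon)c_s\|f\|_M^2+C_\epsilon\|f\|_{L^2}^2\qquad\text{for all }f,$$

$$c_s\|f\|_M^2\le(1+\epsilon)\sum_i[\vartheta_if]^2+C_\epsilon\|f\|_{L^2}^2\qquad\text{if }\operatorname{supp}f\subset\textstyle\bigcup_iQ_i .$$

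By (9), with probability tending to one, the $L^2$ terms can be absorbed for all $f$ vanishing on $X_m$, at the cost of replacing $\epsilon$ by $2\epsilon$. Insert the first inequality into (5) for an upper bound. For a lower bound, restrict (5) to sums of functions supported in the $Q_i$ and use the second. We get

$$\frac{c_s}{1+2\epsilon}\sum_iu_i^2F(Q_i,X_m)\ \le\ e_m(\tilde u)\ \le\ (1+2\epsilon)\,c_s\sum_iu_i^2F(Q_i',X_m). \tag{12}$$

Take Poisson numbers of boundary points with means $m(1+\epsilon)^{\pm1}$, and then thin the smaller set and add points to the larger. This couples $X_m\cap Q_i'$ between homogeneous Poisson processes of intensities $m\rho_i(1+\epsilon)^{\pm2}$, with probability tending to one. The value $F$ decreases when points are added. By (11) and (12), with probability tending to one, $m^\gamma e_m(\tilde u)$ is therefore within a factor $1\pm C\epsilon$ of $\kappa\sum_iu_i^2\rho_i^{-\gamma}|Q_i'|$.

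As $\epsilon\to0$, this sum tends to $\kappa\oint u^2\rho^{-\gamma}$, and $\|u-\tilde u\|_{L^2}\to0$. Applying (9) to $u-\tilde u$ completes the proof. ∎

### A.2 Proof of Theorem 4.2

(a) The element $S(q\nu)$ is the expectation of

$$\frac1m\sum_{i=1}^m(q\nu/\rho)(x_i')\,k(x_i',\cdot).$$

The projection $R_m$ annihilates this average. So $\mathbb E\Delta_m^2$ is at most its variance, which is at most $m^{-1}\oint k(x,x)q^2/\rho$.

(b) Apply Proposition 4.1 with $u=v=q\nu_l$, and sum over $l=1,\dots,d$.

(c) Let $\mathcal P_N$ denote the polynomials of degree at most $N$. Write each patch map as $\Phi=(P_1,\dots,P_d)/P_0$, with $P_0\neq0$ on $E$ and all degrees at most $a$. For $P\in\mathcal P_N$, the function $P_0^N\cdot(P\circ\Phi)$ is a polynomial of degree at most $aN$ in $D$ variables. Hence

$$\dim\mathcal P_N|_M\le v:=CN^D. \tag{13}$$

Choose $\epsilon>0$ so that any subset of $M$ with $\rho$-probability at most $\epsilon$ pulls back to at most half the volume of each $E$. This is possible because $\rho$ and the Jacobians of the patches are bounded below.

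Each set $\{x\in M:|P(x)|>t\}$ is a union of two positivity sets of functions in $\mathcal P_N|_M$. Such sets cut out at most $(em/v)^{2v}$ subsets from $m\ge v$ points. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Chapters 12–13), the chance that one of them has $\rho$-probability above $\epsilon$ and misses $X_m$ is at most

$$8(em/v)^{2v}e^{-m\epsilon^2/32}.$$

With $N=\lfloor c_0m^{1/D}\rfloor$ and $c_0$ small, this is at most $8e^{-cm}$.

Work outside this event, and take $t=\max_{X_m}|P|$. Then $|P\circ\Phi|\le t$ on at least half of each $E$. The inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_E|P^*|\le(4D|E|/|E'|)^{\deg P^*}\sup_{E'}|P^*|$$

for every polynomial $P^*$, convex body $E\subset\mathbb R^D$ and measurable $E'\subset E$ of positive volume. Applied to $P^*=P_0^N\cdot(P\circ\Phi)$, it gives

$$\sup_M|P|\le C^N\max_{X_m}|P|\qquad\text{for all }P\in\mathcal P_N. \tag{14}$$

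The Gaussian space consists of the following functions (Steinwart et al., 2006), where $\mu$ runs over multi-indices:

$$g(x)=e^{-|x|^2/2\sigma^2}\sum_\mu c_\mu x^\mu,\qquad \|g\|^2=\sum_\mu\mu!\,\sigma^{2|\mu|}c_\mu^2<\infty. \tag{15}$$

Let $\|g\|\le1$ and $g|_{X_m}=0$, and put $P=\sum_{|\mu|\le N}c_\mu x^\mu$. By Cauchy–Schwarz, the rest of the series is bounded on $M$ by

$$\Big(\sum_{j>N}\frac{(|x|/\sigma)^{2j}}{j!}\Big)^{1/2}\le(C/N)^{N/2}.$$

The same bound therefore holds for $|P|$ on $X_m$. By (14), $\sup_M|g|\le(C/N)^{N/2}$ with a larger $C$. Since $\mathbb E_q\mathcal Tg=\oint q\,\nu\cdot g$ for vector-valued $g$, the claim follows for large $m$. Small $m$ are covered by enlarging the constant in the probability. ∎

### A.3 Proof of Lemma 5.2

By (1) and Assumption 2.1(3), the following property implies Assumption 5.1: if $f\in C(\bar V)$ satisfies $\int_Vfg=0$ for all $g\in\mathcal G$ vanishing on $M$, then $f=0$.

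For the Matérn kernel this holds because $C_c^\infty(V)\subset\mathcal G$.

For the Gaussian kernel, let $P\neq0$ be a polynomial vanishing on $M$. By (15) we may take $g=P\tilde Pe^{-|x|^2/2\sigma^2}$ for any polynomial $\tilde P$. The Weierstrass theorem gives $fP=0$ on $V$, and hence $f=0$. In case (G), such a $P$ exists by (13), since $\dim\mathcal P_N\ge cN^d$.

For the last claim, suppose that a nonzero $g$ in the Gaussian space vanishes on a nonempty open set $U\subset M$. As $g$ is real-analytic, some derivative of $g$ is not identically zero on $U$. Take one of least order. Then some derivative $f$ of one order less vanishes on $U$ and has $\nabla f(x)\neq0$ at a point $x\in U$.

Near $x$, the set $\{f=0\}$ is an analytic hypersurface containing $U$. By invariance of domain, the two coincide near $x$. So $U$ cannot be nowhere analytic. ∎

### A.4 Proof of Theorem 5.3

Let $\mathcal L(\theta)=\|R_\infty\xi_\theta\|^2$. The law of large numbers in separable Banach spaces shows that $\hat\xi_\theta$ and its first two $\theta$-derivatives converge uniformly on $\Theta$ to those of $\xi_\theta$. Strong convergence of contractions is uniform on compact sets. By (2), $\hat{\mathcal L}_m\to\mathcal L$ in $C^2(\Theta)$ in probability, whatever the relative growth of $n$ and $m$.

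The function $\mathcal L$ vanishes only at $\theta^\star$, where its Hessian is $2\Gamma$. So $\hat\theta_{n,m}$ is consistent. As in the usual analysis of minimum Stein discrepancy estimators (Barp et al., 2019), Taylor expansion of the first-order condition gives

$$\hat\theta_{n,m}-\theta^\star=-\big(\Gamma+o_P(1)\big)^{-1}\tfrac12\nabla\hat{\mathcal L}_m(\theta^\star). \tag{16}$$

Write $\hat\xi_{\theta^\star}=S(q\nu)+\epsilon_0$ and $\partial_{\theta_j}\hat\xi_{\theta^\star}=t_j+\epsilon_j$. The errors $\epsilon_0,\epsilon_j$ are centred averages of bounded vectors, so their norms are $O_P(n^{-1/2})$. Then

$$\begin{aligned}\tfrac12\partial_{\theta_j}\hat{\mathcal L}_m(\theta^\star)={}&\langle R_mS(q\nu),t_j\rangle+\langle\epsilon_0,g_j\rangle\\&+\langle\epsilon_0,(R_m-R_\infty)t_j\rangle+\langle R_mS(q\nu),\epsilon_j\rangle+\langle R_m\epsilon_0,\epsilon_j\rangle .\end{aligned}$$

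By (2), the second line is $o_P(n^{-1/2})$. Also $\langle\epsilon_0,g_j\rangle=n^{-1}\sum_i\mathcal Tg_j(x_i)$, because $g_j$ vanishes on $M$. Substitution into (16) proves (3). The same argument applies when $m=\infty$.

To bound the bias, use (2) once more:

$$\langle R_mS(q\nu),t_j\rangle=\langle R_mS(q\nu),(R_m-R_\infty)t_j\rangle=\Delta_m\cdot o_P(1). \tag{17}$$

Parts (a) and (c) now follow from Theorem 4.2.

In case (M), each coordinate of $t_j$ is the convolution of the Matérn kernel with an $L^2(\mathbb R^d)$ function, so it lies in $H^{2s}(\mathbb R^d)$. Its trace lies in $H^{2s-1/2}(M)\subset H^{2\tau}(M)$. By (4), $w_j=K^{-1}(t_j|_M)$ belongs to $L^2(M)^d$ and is the unique solution of $Sw_j=t_j$ on $M$.

Since $t_j-Sw_j$ vanishes on $M$ and $R_\infty Sw_j=0$, we have $t_j=g_j+Sw_j$. The inner product in (17) therefore equals

$$\sum_{l=1}^d\langle R_mS(q\nu_l),R_mSw_{j,l}\rangle ,$$

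and Proposition 4.1 gives part (b). ∎

### A.5 Proof of Theorem 5.5

The parameter is scalar, so we drop the index $j$. Here $\nu(x)=x$, $q$ is radial, and $t=-\int_Vy\,k(y,\cdot)q(y)\,dy$.

By orthogonal invariance, $t(x)=-a_1x$ and $S(q\nu)(x)=a_2x$ on the sphere, where

$$a_1=\int_V(x\cdot y)\,k(x,y)\,q(y)\,dy,\qquad a_2=\oint(x\cdot y)\,k(x,y)\,q(y).$$

Both kernels are strictly decreasing in $|x-y|$. Pairing $y$ with its reflection in $x^\perp$ shows that $a_1,a_2>0$.

Put $a=a_1/a_2$. Then $t+aS(q\nu)$ vanishes on $M$, so it equals $g=R_\infty t$. For the Matérn kernel this says that $w=-aq\nu$, whence $\beta=\kappa a\Gamma^{-1}\oint q^2\rho^{-\gamma}>0$.

The score is linear in $\theta$. For any set $X_m$ and $\delta=\theta-\theta^\star$, we therefore have

$$\|R_m\xi_\theta\|^2=\|(1-a\delta)R_mS(q\nu)+\delta g\|^2=(1-a\delta)^2\Delta_m^2+\delta^2\Gamma,$$

with $\Gamma>0$ by Lemma 5.2. Since $\Delta_m\le\|S(q\nu)\|$, the minimiser satisfies

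$$\delta_m=\frac{a\Delta_m^2}{\Gamma+a^2\Delta_m^2}\ge c\Delta_m^2 .$$

The coefficients of the empirical quadratic differ from those of this one by $O_P(n^{-1/2})$, uniformly in $X_m$. Its unconstrained minimiser is thus $\delta_m+O_P(n^{-1/2})$. Clipping to $\Theta$ only changes $c$ in the resulting lower bound. It remains to bound $\Delta_m$ from below.

*Matérn kernel.* Take $2m$ disjoint open balls in $\mathbb R^d$ of radius $h=cm^{-1/D}$, centred on the sphere and contained in the half-space where the first coordinate exceeds $1/2$. At least $m$ of them miss $X_m$. Let $f$ be the sum of a fixed nonnegative radial bump, positive at its centre, rescaled to each of $m$ such balls.

Then $\oint q\nu_1f\ge cmh^D$. The bound $\|f\|_{H^s}^2\le Cmh^{d-2s}$ holds at integer orders because the supports are disjoint, and at other orders by interpolation. Testing with $(f,0,\dots,0)$ gives

$$\Delta_m^2\ge c\,mh^{2D-d+2s}\ge c\,m^{-\gamma}.$$

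*Gaussian kernel.* The harmonic polynomials of degree at most $N$ form a space of dimension at least $cN^D$. So for some $N\le Cm^{1/D}$ there is a harmonic $P\in\mathcal P_N$ with $P|_{X_m}=0$ and $\oint P^2=1$.

The addition formula for spherical harmonics and the maximum principle give $\sup_{\bar V}P^2\le CN^D$. A polynomial of degree at most $N$ that is bounded by one on the ball has coefficients at most $C^N$. By (15), the field $f(x)=xP(x)^2e^{-|x|^2/2\sigma^2}$ therefore has $\|f\|^2\le C^N(2N+1)!$.

This field vanishes on $X_m$, and $\oint q\,\nu\cdot f$ is a positive constant independent of $N$. Hence $\Delta_m^2\ge c\exp(-Cm^{1/D}\log m)$. ∎

### A.6 Proof of Theorem 5.6

Put $h=m^{-1/d}$ and $V_m=\{x\in V:\operatorname{dist}(x,M)\le2h\}$. Then $|V_m|\to0$.

Let $\mathcal E_m$ be the event that every point of $M$ is within $h$ of $X_m$. A Lipschitz boundary has an $h/2$-net of at most $Ch^{-D}$ points, and the ball of radius $h/2$ about each has $\rho$-probability at least $ch^D$. So

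$$\mathbb P(\mathcal E_m^c)\le Ch^{-D}e^{-cmh^D}\le Ce^{-cm^{1/d}}.$$

From now on we condition on $X_m$ and assume that $\mathcal E_m$ holds. Then $\chi_m=0$ on $M$.

The taper is Lipschitz, so for almost every $x$ we may define

$$\zeta^m_\theta(x)=\chi_m(x)\zeta_\theta(x)+\nabla\chi_m(x)\,k(x,\cdot).$$

Let $\tilde\xi_\theta$ be its sample mean, so that $\tilde{\mathcal L}_m(\theta)=\|R_m\tilde\xi_\theta\|^2$. By the divergence theorem, its expectation has no boundary term:

$$\xi_\theta^m:=\mathbb E_q\zeta^m_\theta=\int_V\chi_m(x)(\psi_\theta-\psi_{\theta^\star})(x)\,k(x,\cdot)\,q(x)\,dx. \tag{18}$$

For every $x'\in X_m$,

$$\|R_mk(x,\cdot)\|\le\|k(x,\cdot)-k(x',\cdot)\|\le C|x-x'|.$$

Also $|\nabla\chi_m|\le1/h$, and $\nabla\chi_m$ vanishes where $\operatorname{dist}(x,X_m)>2h$. Therefore

$$\big\|R_m\big(\zeta_\theta^m(x)-\zeta_\theta(x)\big)\big\|\le C\,\mathbf 1_{V_m}(x). \tag{19}$$

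The same bound holds for the first two $\theta$-derivatives, which do not involve $\nabla\chi_m$. In particular, $R_m\zeta^m_\theta(x)$ is bounded uniformly in $m$, $\theta$ and $x$.

(a) Assumption 5.1, Taylor's theorem and compactness give $\|R_\infty\xi_\theta\|\ge2c_1|\theta-\theta^\star|$ on $\Theta$, for some $c_1>0$. By (1), (2) and (18),

$$\|R_m\xi^m_\theta\|\ge\|R_\infty\xi^m_\theta\|\ge(2c_1-C|V_m|)\,|\theta-\theta^\star|\ge c_1|\theta-\theta^\star|$$

once $m$ exceeds a fixed $m_0$. For $m\le m_0$, the claim holds after enlarging $C$.

We use Hoeffding's inequality in Hilbert space (Pinelis, 1994). It states that the mean of $n$ independent centred vectors of norm at most $b$ has norm above $z/\sqrt n$ with probability at most $2e^{-z^2/2b^2}$.

The summands of $\nabla_\theta\tilde\xi_\theta$ are bounded and Lipschitz in $\theta$, uniformly in $m$. Applying the inequality on a fixed finite net of $\Theta$ gives

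$$\sup_{\theta\in\Theta}\|\nabla_\theta(\tilde\xi_\theta-\xi_\theta^m)\|\le c_1/2$$

with probability at least $1-Ce^{-cn}$. On this event, since $\xi^m_{\theta^\star}=0$ and $\tilde\theta=\tilde\theta_{n,m}$ is a minimiser,

$$\tfrac{c_1}2\,|\tilde\theta-\theta^\star|\le\|R_m(\tilde\xi_{\tilde\theta}-\tilde\xi_{\theta^\star})\|\le2\|R_m\tilde\xi_{\theta^\star}\| .$$

By (18) and (19), $R_m\tilde\xi_{\theta^\star}$ is a mean of bounded centred vectors. A second use of Hoeffding's inequality bounds the conditional probability that $\sqrt n\,|\tilde\theta-\theta^\star|>z$ by $2e^{-cz^2}+Ce^{-cn}$. Only $z\le\sqrt n\operatorname{diam}\Theta$ is relevant, so the second term is absorbed into the first. Adding $\mathbb P(\mathcal E_m^c)$ proves (a).

(b) The fraction of observations in $V_m$ tends to zero in probability. By (19), $\tilde{\mathcal L}_m-\hat{\mathcal L}_m\to0$ in $C^2(\Theta)$ in probability. Hence (16) holds with $\tilde\theta_{n,m}$ and $\tilde{\mathcal L}_m$ in place of $\hat\theta_{n,m}$ and $\hat{\mathcal L}_m$.

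Moreover, $\|R_m\tilde\xi_{\theta^\star}\|=O_P(n^{-1/2})$, and $R_m\partial_{\theta_j}\tilde\xi_{\theta^\star}\to g_j$ in probability. It follows that

$$\tfrac12\partial_{\theta_j}\tilde{\mathcal L}_m(\theta^\star)=\langle R_m\tilde\xi_{\theta^\star},g_j\rangle+o_P(n^{-1/2})=\frac1n\sum_{i=1}^n\mathcal T(\chi_mg_j)(x_i)+o_P(n^{-1/2}).$$

The function $\mathcal T(\chi_mg_j)-\mathcal Tg_j$ has mean zero. By (19) and $R_mg_j=g_j$, it is bounded by $C\mathbf 1_{V_m}$. Its sample mean thus has conditional variance at most $C|V_m|/n=o(1/n)$, so we may replace $\mathcal T(\chi_mg_j)$ by $\mathcal Tg_j$ in the last display.

Substitution into (16) gives $\sqrt n(\tilde\theta_{n,m}-\theta^\star)=Z_n+o_P(1)$. The final assertion follows from Theorem 5.3 with $m=\infty$. ∎
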